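# A SHORT PROOF OF BARANCHIK'S THEOREM ON MULTIPLE REGRESSION

Claude

*Autonomous unpublished manuscript*

## SECTION 1. INTRODUCTION

The subject of this paper is the principal result of Baranchik's report [1]. Take $n$ observations from a nonsingular joint normal distribution of one predictand and $p\ge3$ predictors, with $n\ge p+3$ so that the risks are finite. Multiply the least squares slopes by $1-c(1-R^2)/R^2$, where $R$ is the sample multiple correlation coefficient and $0<c<2(p-2)/(n-p+1)$, and adjust the intercept accordingly. Under Stein's invariant losses, the resulting estimator has smaller risk than maximum likelihood, at every parameter point, for

(i) the regression function,

(ii) the vector of slopes, and

(iii) the mean of the predictand, if the predictor means are known.

The proof in [1] diagonalizes a Wishart matrix, expands in Poisson mixtures, uses a conditional moment of the inverse Wishart matrix, and combines three infinite series to determine the signs of their coefficients. We replace all of this by one integration by parts along a ray and one reflection. The argument uses no series and no Wishart density. Of the design it needs only orthogonal invariance and one finite moment.

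The complete proof consists of Lemma 1 in section 2.1 and the deductions in sections 3.2 and 3.3. Earlier work on the regression problem is reviewed in section 3.1.

Two further subsections give by-products. Section 2.2 recovers the minimax criterion and the minimax formal Bayes estimators of [1] for a normal mean. Short proofs of these are already known from Stein [9], and I claim no improvement on them. Section 3.4 treats monotone shrinkage functions and elliptical predictors.

## SECTION 2. ESTIMATING A NORMAL MEAN WHEN THE COVARIANCE MATRIX IS RANDOM

### 2.1 A reflection inequality.

Let $p\ge3$, and let $M$ be a random symmetric positive definite $p\times p$ matrix such that

$$H'MH\ \text{ has the law of }M\text{ for every fixed orthogonal }H,\qquad E\operatorname{tr}M^{-1}<\infty. \tag{2.1.1}$$

Given $M$, let $X$ be normal with a fixed mean $\theta$ and covariance matrix $M^{-1}$. Put

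$$W=X'MX,\qquad P=\frac{X'(X-\theta)}{W},\qquad Q=\frac{\|X\|^2}{W^2}.$$

For every scalar $h$,

$$\|(1-h/W)X-\theta\|^2-\|X-\theta\|^2=h^2Q-2hP. \tag{2.1.2}$$

Both $P$ and $Q$ are integrable. Given $M$, the variable $W$ is noncentral chi-square with $p$ degrees of freedom, so $E(1/W\mid M)\le1/(p-2)$. It then suffices to note that $0<Q\le(\operatorname{tr}M^{-1})/W$ and $2|P|\le Q+\|X-\theta\|^2$.

**Lemma 1.** *Under these assumptions $EP\ge(p-2)EQ$, with equality if $\theta=0$.*

**Proof.** Use polar coordinates $X=tu$, with $t>0$ and $\|u\|=1$. For a fixed $u$ write

$$\theta=au+g\quad(u'g=0),\qquad v=u'Mu,\qquad \delta=u'Mg/v.$$

Completing the square gives

$$(tu-\theta)'M(tu-\theta)=v(t-a-\delta)^2+g'Mg-v\delta^2.$$

Hence the conditional density of $X$ at $tu$ is $Kf(t)$, where

$$f(t)=e^{-v(t-a-\delta)^2/2},\qquad K=(2\pi)^{-p/2}(\det M)^{1/2}e^{(v\delta^2-g'Mg)/2}.$$

At this point $P=(t-a)/(vt)$ and $Q=1/(vt)^2$, so

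$$[P-(p-2)Q]\,t^{p-1}f(t)=\frac{\delta}{v}\,t^{p-2}f(t)-\frac1{v^2}\frac{d}{dt}\big[t^{p-2}f(t)\big]. \tag{2.1.3}$$

The derivative integrates to zero over $(0,\infty)$, because $p\ge3$. By Fubini's theorem,

$$E[P-(p-2)Q]=\int_{\|u\|=1}E\Big[\frac Kv\,\delta\,J_v(a+\delta)\Big]\,du. \tag{2.1.4}$$

Here $du$ is surface measure, the inner expectation is over $M$ with $u$ fixed, and

$$J_v(\mu)=\int_{-\infty}^{\infty}\max(\mu+y,0)^{p-2}\,e^{-vy^2/2}\,dy$$

is an increasing function of $\mu$.

Now replace $M$ by $HMH$, where $H=I-2uu'$. By (2.1.1) the law of $M$ does not change. Since $Hu=-u$ and $Hg=g$, the replacement preserves $v$ and $K$ and reverses the sign of $\delta$. The inner expectation in (2.1.4) therefore equals

$$\frac12\,E\Big[\frac Kv\,\delta\,\{J_v(a+\delta)-J_v(a-\delta)\}\Big]\ \ge\ 0.$$

If $\theta=0$, then $\delta=0$ and (2.1.4) vanishes. Q.E.D.

### 2.2 Minimax estimators of the mean.

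This subsection is not needed for the main theorem.

**Lemma 2.** *In the setting of section 2.1, let $r\ge0$ be bounded and non-decreasing. Then*

$$E[r(W)P]\ge(p-2)E[r(W)Q].$$

**Proof.** Since $r(w)=\int_0^\infty 1\{r(w)>y\}\,dy$ and $W$ has no atoms, we may suppose that $r$ is the indicator of $(w_0,\infty)$.

Integrate (2.1.3) over $t>t_0=(w_0/v)^{1/2}$. The last term contributes $v^{-2}t_0^{p-2}f(t_0)\ge0$. The integrand defining $J_v$ acquires the factor $1\{\mu+y>t_0\}$, so $J_v$ is still increasing. The reflection preserves $t_0$, and the rest of the proof of Lemma 1 applies. Q.E.D.

If in addition $r\le2(p-2)$, then (2.1.2) and Lemma 2 give

$$E\|(1-r(W)/W)X-\theta\|^2-E\|X-\theta\|^2\le E\big[r(W)\{r(W)-2(p-2)\}Q\big]\le0. \tag{2.2.1}$$

When $M=I$ the estimator $X$ is minimax, and (2.2.1) is Baranchik's criterion [1, 2].

**Theorem 1** (Baranchik). *Let $X\sim N(\theta,I_p)$, $p\ge3$, and $0\le\varepsilon\le p-2$. The formal Bayes estimator $\varphi_\varepsilon$ for the prior density $\|\theta\|^{2-p+\varepsilon}$ is minimax under squared error loss.*

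**Proof.** Put $q=p-2-\varepsilon$. If $q=0$, the estimator is $X$. For $q>0$ we use a normal scale mixture, in the manner of Strawderman [10]:

$$\|\theta\|^{-q}\propto\int_0^\infty\lambda^{q/2-1}e^{-\lambda\|\theta\|^2/2}\,d\lambda.$$

Let $w=\|x\|^2$ and $y=w\lambda/(1+\lambda)$. Given $\lambda$, the posterior mean of $\theta$ is $(1-y/w)x$. The posterior density of $\lambda$ is proportional to $\lambda^{q/2-1}(1+\lambda)^{-p/2}e^{-y/2}$. Changing variables, we obtain $\varphi_\varepsilon(x)=(1-r(w)/w)x$, where $r(w)$ is the mean of the density

$$\pi_w(y)\propto y^{q/2-1}e^{-y/2}(1-y/w)^{\varepsilon/2},\qquad 0<y<w.$$

For $w_1<w_2\le\infty$ the ratio $\pi_{w_1}/\pi_{w_2}$ is non-increasing on $(0,w_2)$, whence $r(w_1)\le r(w_2)$. Since $\pi_\infty$ is the $\chi^2_q$ density, $0\le r\le q\le p-2$. Now apply (2.2.1). Q.E.D.

## SECTION 3. MULTIPLE REGRESSION

### 3.1 The problem and earlier results.

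Let $(Y_i,Z_i)$, $i=1,\dots,n$, be a sample from a nonsingular $(p+1)$-variate normal distribution with unknown parameters. Equivalently,

$$Y_i=\alpha+\beta'Z_i+e_i,\qquad Z_i\sim N(\zeta,\Gamma),\qquad e_i\sim N(0,\sigma^2),$$

with all the $Z_i$ and $e_i$ independent. Write

$$V=\sum(Z_i-\bar Z)(Z_i-\bar Z)',\qquad U=\sum(Z_i-\bar Z)Y_i,\qquad T=\sum(Y_i-\bar Y)^2,$$

and $R^2=U'V^{-1}U/T$. The estimators to be compared are

$$\hat\beta_c=\Big(1-c\,\frac{1-R^2}{R^2}\Big)V^{-1}U,\qquad \hat\alpha_c=\bar Y-\hat\beta_c'\bar Z. \tag{3.1.1}$$

Maximum likelihood corresponds to $c=0$. Define

$$L_1=\frac{(\hat\beta-\beta)'\Gamma(\hat\beta-\beta)}{\sigma^2},\qquad L_2=\frac{[\hat\alpha-\alpha+(\hat\beta-\beta)'\zeta]^2}{\sigma^2}. \tag{3.1.2}$$

The loss is $L_1+L_2$ in problem (i) and $L_1$ in problem (ii). In problem (iii) we take $\zeta=0$, and the loss is $L_2$.

Stein [8] proved that maximum likelihood is minimax in (i) and (ii), and inadmissible in (ii) for $p\ge3$. The explicit improvement (3.1.1) was established in [1] and published in [3]. Takada [11] gave a wider family of dominating estimators, and Zidek [12] studied risk estimation for regression coefficients by means of zonal polynomials. Brown [4] developed problem (iii) into an ancillarity paradox.

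The proofs of the theorem that I know of rest on series expansions. My detailed comparison is with [1]; for [3], [4], [11] and [12] I rely on abstracts, later accounts and recollection.

Stein's identity [9], which makes the normal mean problem easy, does not by itself settle this one. Applied for a fixed design, it gives

$$E[P-(p-2)Q\mid M]=E[(\operatorname{tr}M^{-1})/W-pQ\mid M],$$

which can be negative. Huber and Leeb [6] study the resulting failure of domination for fixed designs and known error variance. The difficulty lies in averaging over the design, and the reflection in Lemma 1 carries out that average.

The integration by parts in Lemma 1 is a radial form of Stein's device. The projection of $\theta$ on the ray through the observation figures in the geometric account of Brown and Zhao [5]. Rotating $M$ amounts to averaging $\theta$ over a sphere, so the lemma is also related to the ensemble risk bounds of [7], where $\theta$ is averaged over normal priors. I have not met the reflection step elsewhere.

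### 3.2 Domination for the slopes when $p\ge3$.

**Theorem 2** (Baranchik; the main theorem). *In the model of section 3.1, let $p\ge3$, $n\ge p+3$, and*

$$0<c<\frac{2(p-2)}{n-p+1}. \tag{3.2.1}$$

*In each of problems (i), (ii) and (iii), the estimator (3.1.1) has strictly smaller risk than the maximum likelihood estimator at every parameter point.*

**Proof for (ii).** Put $k=n-p-1$ and

$$M=\Gamma^{-1/2}V\Gamma^{-1/2},\qquad X=\frac{\Gamma^{1/2}\hat\beta_0}{\sigma},\qquad \theta=\frac{\Gamma^{1/2}\beta}{\sigma},\qquad S=\frac{T-U'V^{-1}U}{\sigma^2}.$$

Given the $Z_i$, ordinary least squares theory says that $X\sim N(\theta,M^{-1})$ and $S\sim\chi^2_k$, independently. Thus $S$ is independent of $(X,M)$.

The matrix $M$ is the centered sum of squares and products of $n$ standard normal vectors, so its law is orthogonally invariant. Each diagonal entry of $M^{-1}$ is the reciprocal of a $\chi^2_{n-p}$ variable, namely the residual sum of squares of one standardized predictor on the others and a constant. Hence $E\operatorname{tr}M^{-1}=p/(n-p-2)$, and (2.1.1) holds.

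Since $(1-R^2)/R^2=S/W$, the loss $L_1$ of $\hat\beta_c$ is $\|(1-cS/W)X-\theta\|^2$. Denote its expectation by $\rho_c$. Using (2.1.2), the moments $ES=k$ and $ES^2=k(k+2)$, and Lemma 1, we find

$$\rho_c-\rho_0=c^2k(k+2)\,EQ-2ck\,EP\ \le\ ck\,[c(k+2)-2(p-2)]\,EQ\ <\ 0. \tag{3.2.2}$$

Q.E.D.

The range (3.2.1) cannot be enlarged, because the first inequality in (3.2.2) is an equality at $\beta=0$. The condition $n\ge p+3$ is exactly the condition that $\rho_0=E\operatorname{tr}M^{-1}$ be finite.

The range printed in [1] is $0<c<2(p-2)/(n-p+2)$, which is contained in (3.2.1). The computation there assigns $n$ degrees of freedom to $V$, as is appropriate when all means are known to be zero and the sums are not centered. For that model the proof above applies with $k=n-p$ and $n\ge p+2$, and gives the printed constant.

### 3.3 Domination for the regression function and the intercept.

**Proof for (i) and (iii).** This reduction to (ii) is Baranchik's. We have

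$$\hat\alpha_c-\alpha+(\hat\beta_c-\beta)'\zeta=\bar e-(\hat\beta_c-\beta)'(\bar Z-\zeta).$$

The estimator $\hat\beta_c$ depends only on the centered observations, so $\bar e$, $\bar Z-\zeta$ and $\hat\beta_c$ are independent. The first two have mean zero, with variance $\sigma^2/n$ and covariance matrix $\Gamma/n$ respectively. Consequently

$$EL_2=\frac{1+\rho_c}{n},\qquad E(L_1+L_2)=\rho_c+\frac{1+\rho_c}{n}. \tag{3.3.1}$$

Both risks are strictly increasing in $\rho_c$, and (3.2.2) completes the proof of Theorem 2. Q.E.D.

### 3.4 Other shrinkage functions and other designs.

We next consider a family of the kind studied by Takada [11].

**Theorem 3.** *In the model of section 3.1, let $p\ge3$, $n\ge p+3$ and $F=R^2/(1-R^2)$. Let $r$ be non-decreasing, with $0\le r\le c^*=2(p-2)/(n-p+1)$. Then the estimator*

$$\hat\beta=(1-r(F)/F)\hat\beta_0,\qquad \hat\alpha=\bar Y-\hat\beta'\bar Z$$

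*has risk no greater than that of maximum likelihood in (i), (ii) and (iii).*

**Proof.** By the argument of section 3.3 it suffices to treat (ii). Note that $F=W/S$. Apply (2.1.2) with $h=Sr(W/S)$, then Lemma 2 conditionally on $S$, and then $r^2\le c^*r$. The difference of risks is at most

$$c^*E\big[r(W/S)\,S(S-k-2)\,Q\big].$$

We finish with the sign-change argument of [2]. Since $r(W/S)$ is non-increasing in $S$, replacing it by $r(W/(k+2))$ can only increase the integrand. The resulting expectation is zero, because $S$ is independent of $(W,Q)$ and $E[S(S-k-2)]=0$. Q.E.D.

The choice $r(F)=\min(F,c)$, with $0<c\le c^*$, gives the positive-part estimators recommended at the end of [1].

Finally, in problem (ii) the normality of the predictors was used only to verify (2.1.1). The comparisons with least squares in Theorems 2 and 3 therefore remain true for that problem when the vectors $\Gamma^{-1/2}(Z_i-\zeta)$ are independent with any common spherically symmetric law. The errors must still be normal and independent of the predictors, $V$ must be nonsingular with probability one, and least squares must have finite risk.
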